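\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Reg}{Reg}

\title{Decentralized model-free learning in average-reward stochastic games without any connectivity assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

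\begin{document}
\maketitle

\begin{abstract}
We give a model-free algorithm that has sublinear average-reward regret against an arbitrary opponent in \emph{every} finite two-player zero-sum stochastic game. The long-run value may depend on the state, and the reward of each round is compared with the value of the current state. Suppose that the game has a bias function of span at most $H$, as all communicating games and all turn-based games do for some $H$. Given $H$, the regret is $\tO(NS\sqrt{HABT})$ with high probability. Here $S,A,B$ count states and actions, and $N\le S$ is the number of distinct long-run values. In communicating games of diameter $D$ we obtain $\tO(S\sqrt{DABT})$ without knowing $D$. This is optimal in $D$ and $T$, and improves the $T^{3/4}$ high probability bound and the $T^{2/3}$ expected bound of Cravic, Gast and Gaujal. Every remaining game has a regularity exponent $\alpha\in(0,1]$. Given $\alpha$, the regret is $\tO(T^{1/(1+\alpha)})$, and we prove that this rate is minimax optimal for each $\alpha$. The algorithm stores $O(SAB\log^2T)$ numbers and solves one matrix game per round. Its main device is a discount rate that depends on the current value estimate.
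\end{abstract}

\section{Introduction}

Stochastic games (SGs), introduced by Shapley \cite{shapley}, extend Markov decision processes (MDPs) to several players and are the basic model of competitive reinforcement learning. We study two-player zero-sum SGs that are played forever, without resets, and are judged by the average reward. Rewards and transitions are initially unknown. Learning is \emph{decentralized}: we control one player, the other behaves arbitrarily, and we want to earn about as much as the value of the game.

A learner may estimate the transition kernel, which takes $S^2AB$ numbers, or it may be \emph{model-free} and keep tables of roughly the size $SAB$ of a Q-function. The first model-free algorithm for our problem is DONQ-learning, due to Cravic, Gast and Gaujal \cite{cgg}. Its regret is of order $T^{3/4}$ with high probability and $T^{2/3}$ in expectation, and its authors ask whether $\sqrt T$ is possible.

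Their theorem has two hypotheses. The game must be communicating, so that the learner can reach every state whatever the opponent does, and a bound $D$ on the diameter must be known. The model-based results of \cite{whl,jjn} also assume a communicating game. This excludes many games. The hypothesis fails as soon as the opponent can keep the learner out of a single state, or as soon as a move can be irreversible. The value may then depend on the state, and the span of the discounted value function may grow like $1/(1-\gamma)$. A bound on this span, or on the span of a solution of the Bellman equation with constant gain, is what drives the existing analyses. We remove both hypotheses.

\subsection{Our contribution}

We propose Value-Dependent Discounting Q-learning (VDQ-learning), a model-free algorithm with one tuning parameter. Theorem~\ref{th:main} bounds its regret with high probability in any finite game. The regret compares each reward with the long-run value of the current state, and it equals the regret of \cite{cgg} when this value is constant. The theorem has the following consequences, where $\tO$ hides powers of $\log(SABT/\delta)$.

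\begin{center}\small
\begin{tabular}{lllll}
\hline
 & Games & Input & Regret & Type\\
\hline
UCSG \cite{whl} (model-based) & communicating & & $\tO((DS^2AB)^{1/3}T^{2/3})$ & high prob.\\
PSRL-ZSG \cite{jjn} (model-based) & communicating & prior & $\tO(HS\sqrt{ABT})$ & Bayesian\\
DONQ \cite{cgg} & communicating & $D$ & order $T^{3/4}$ & high prob.\\
DONQ \cite{cgg} & communicating & $D$ & $\tO(D(SAB)^{1/3}T^{2/3})$ & expected\\
\hline
Corollary~\ref{co:tuned} & with a bias & $H$ & $\tO(NS\sqrt{HABT})$ & high prob.\\
Corollary~\ref{co:tuned} & all & $\alpha$ & $\tO(T^{1/(1+\alpha)})$ & high prob.\\
Corollary~\ref{co:diam} & communicating & none & $\tO(S\sqrt{DABT})$ & high prob.\\
Corollary~\ref{co:free} & with a bias & none & $\tO(NHS\sqrt{ABT})$ & high prob.\\
Corollary~\ref{co:free} & all & none & $\tO(T^{1-\alpha/2})$ & high prob.\\
\hline
\end{tabular}
\end{center}

The two rows for all games show only the dependence on $T$. Games with a bias include all turn-based games and all multichain MDPs. Theorem~\ref{th:lower} shows that the exponent $1/(1+\alpha)$ is minimax optimal, and that no single exponent below $1$ holds in all games, even when the model is known. We do not claim that the dependence on $S$, $B$ and $N$ is optimal.

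\paragraph{Outline.} Section~\ref{sec:prelim} contains the setting and the background. Section~\ref{sec:algo} describes the algorithm. Section~\ref{sec:theory} states the guarantees and derives the main one from a few lemmas, the most important of which are proved in Section~\ref{sec:proofs}. Section~\ref{sec:concl} concludes, and the Appendix holds the remaining proofs.

\subsection{Related work}

\noindent\textbf{Q-learning in MDP.} Optimistic Q-learning \cite{jin} was brought to the average-reward setting by Wei et al.\ \cite{wei20}, who obtain regret $T^{2/3}$ by learning in an artificial discounted problem. Zhang and Xie \cite{zx} reach $\tO(S^5A^2H\sqrt T)$ in weakly communicating MDPs. They use the reference--advantage decomposition of \cite{zzj} and estimates of value differences between states. Our estimator builds on these ideas. With $B=N=1$ our bound reads $\tO(S\sqrt{HAT})$.

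\smallskip\noindent\textbf{Q-learning in SG.} The closest work is \cite{cgg}. From it we keep the discounted approximation, the non-increasing optimistic values, and the solution of one matrix game per round. Episodic games against an arbitrary opponent are studied in \cite{tian,llrz}, even with hidden opponent actions. There the resets make connectivity irrelevant.

\smallskip\noindent\textbf{Model-based algorithms.} In communicating MDPs the regret is $\Omega(\sqrt{DSAT})$ \cite{joa}, and model-based algorithms match this bound \cite{bz,zzc}. For average-reward SGs, the best published bounds that we know are those of \cite{whl,jjn} in the table. UCSG also attains $\sqrt T$ when every pair of stationary policies induces an irreducible chain \cite{whl}. Our benchmark is the undiscounted analogue of the $\gamma$-regret of Liu and Su \cite{ls}.

\smallskip\noindent\textbf{Origin of the tools.} We rely on the asymptotic theory of SGs \cite{bk,kohlberg,mn}. Variable discount rates are classical in economics \cite{uzawa} and in the strategies of Mertens and Neyman \cite{mn}, and nonlinear Bellman equations are discussed in \cite{vh}. Here the variable rate serves to cancel a variance term. We sort pairs of values by dyadic separation, as in the Whitney decomposition and the fast multipole method \cite{gr}. One of our potentials is a discrete form of the It\^o--Tanaka argument for bounding local times.

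\section{Preliminaries}\label{sec:prelim}

\subsection{Stochastic game model and notations}

A game has a state set $\cS$ of size $S$, action sets of sizes $A$ (learner) and $B$ (opponent), rewards $r(s,a,b)\in[0,1]$ and transitions $P(\cdot\mid s,a,b)$. In round $t$ the players see $s_t$ and choose $a_t$ and $b_t$. The learner then observes $b_t$, receives $r_t=r(s_t,a_t,b_t)$, and sees $s_{t+1}\sim P(\cdot\mid s_t,a_t,b_t)$. Let $\mathcal F_t$ be the history up to and including $s_t$, and let $\E_t=\E[\,\cdot\mid\mathcal F_t]$. The opponent may know the game and our algorithm. The only restriction is that $a_t$ and $b_t$ are independent given $\mathcal F_t$.

\smallskip\noindent\textbf{Notations.} For $f:\cS\to\R$ we put $\spn(f)=\max f-\min f$ and
\[
\Delta f(s,a,b)=\sum_{s'}P(s'\mid s,a,b)f(s')-f(s).
\]
The value of a matrix game $G$ is $\val G$, and $\val_s[g]$ is the value of the matrix $g(s,\cdot,\cdot)$. The value is monotone and positively homogeneous, and it commutes with adding a constant. All norms are sup norms. The letter $C$ denotes absolute constants that may change from line to line.

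\subsection{Average-reward and game structure}

Every finite game has an average-reward value $J(s)\in[0,1]$ from each initial state $s$ \cite{mn}. It is the common limit of the normalized finite-horizon and discounted values \cite{bk}. We write $N=|J(\cS)|$ for the number of distinct values.

\begin{definition}
A \emph{bias} is a function $h:\cS\to\R$ such that $\val_s[r+\Delta h+n\Delta J]=J(s)$ for every state $s$ and every real $n\ge0$.
\end{definition}

When $J$ is constant, this is the usual Bellman equation. In general it says that the Shapley operator $f\mapsto f+\val[r+\Delta f]$ sends $h+nJ$ to $h+(n+1)J$. The following is the hypothesis of \cite{cgg}. Among our results, only Corollary~\ref{co:diam} uses it.

\begin{assumption}\label{as:comm}
There is $D\ge1$ such that, for all states $s\ne s'$ and every stationary policy of the opponent, some stationary policy of the learner goes from $s$ to $s'$ in expected time at most $D$.
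\end{assumption}

\begin{theorem}[known]\label{th:known}\leavevmode
\begin{enumerate}
\item Under Assumption~\ref{as:comm}, $J$ is a constant $J^*$ and there is a bias $h^*$ with $\spn(h^*)\le D$ \textup{(\cite[Theorem E.1]{whl}, \cite[Theorem 1]{cgg})}.
\item Every turn-based game has a bias \textup{\cite{kohlberg}}. Turn-based means that in each state the reward and the transition depend on the action of only one player.
\end{enumerate}
\end{theorem}

The second item is Kohlberg's theorem, which says that a nonexpansive piecewise-affine map acts as a translation on some half-line, applied to the Shapley operator. Other games have a bias too, for example the Big Match with $h=0$. Some games have none.

\subsection{Learning objective}

We define
\begin{equation}\label{eq:reg}
\Reg(T)=\sum_{t=1}^T\bigl(J(s_t)-r_t\bigr).
\end{equation}
If $J$ is constant, and in particular under Assumption~\ref{as:comm}, this is the regret of \cite{cgg,whl,jjn}. In a general game no learner can compete with $TJ(s_1)$, because the first move may be a blind choice between two absorbing states with rewards $0$ and $1$. Definition~\eqref{eq:reg} does not charge the learner for such a loss of value. It requires the learner to earn what the states that it actually visits are worth.

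\subsection{Background on discounted SG}

Let $V^*_\gamma$ be the $\gamma$-discounted value, and put $\beta=(1-\gamma)/\gamma$ and $v^*_\beta=(1-\gamma)V_\gamma^*$. Shapley's equation reads $\val_s[\Delta v^*_\beta+\beta(r-v^*_\beta(s))]=0$. Bewley and Kohlberg \cite{bk} proved that, for some integer $m\ge1$ and all small $\beta>0$, $v^*_\beta(s)$ is a convergent power series in $\beta^{1/m}$ with constant term $J(s)$. The next definition measures how well discounting approximates $J$.

\begin{definition}\label{def:reg}
Let $\lambda\in(0,\frac12]$ and $\omega\ge0$. A game is \emph{$(\lambda,\omega)$-regular} if there are functions $v_\beta:\cS\to\R$, for $\beta\in[\lambda/2,\lambda]$, such that for all $s,\beta,\beta'$,
\[
\val_s[\Delta v_\beta+\beta(r-v_\beta(s))]\ge0,\qquad
\|v_\beta-J\|\le\omega,\qquad
\|v_\beta-v_{\beta'}\|\le\omega\,\frac{|\beta-\beta'|}{\lambda}.
\]
\end{definition}

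Regularity excludes no game, as the next lemma shows. It is proved in Appendix~\ref{ap:regular}.

\begin{lemma}\label{le:regular}
A game with a bias of span at most $H$ is $(\lambda,H\lambda)$-regular for all $\lambda\in(0,\frac12]$. For every game there are $K<\infty$ and $\alpha\in(0,1]$ such that it is $(\lambda,K\lambda^\alpha)$-regular for all $\lambda\in(0,\frac12]$.
\end{lemma}

\subsection{Dyadic notations and properties}

Given a horizon $T\ge2$ and a confidence level $\delta\in(0,1)$, let
\[
L=\lceil2\log_2T\rceil,\qquad \iota=\ln(8SABL^2T^2/\delta).
\]
Note that $L\le C\iota$. Pairs $(i,j)$ always range over $1\le i\le j\le L$.

For $y\in[0,1]$ let $k_j(y)=\lfloor2^jy\rfloor$. The \emph{$j$-cell} of $y$ is the interval $[2^{-j}k_j(y),2^{-j}(k_j(y)+1))$. Let $\sep(y,y')$ be the least $i\in\{1,\dots,L\}$ with $|k_i(y')-k_i(y)|\ge2$, and let it be $\infty$ if there is no such $i$. With $g_j=2^{-j}(k_j(y')-k_j(y))$, define
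\[
f^{ij}(y,y')=\mathbf 1\{\sep(y,y')=i\}\cdot
\begin{cases}g_i&\text{if }j=i,\\ g_j-g_{j-1}&\text{if }j>i.\end{cases}
\]
This is a floating-point expansion of $y'-y$, in which $i$ is the exponent and $j$ indexes the digits.

\begin{lemma}\label{le:dyadic}
Let $y,y'\in[0,1]$.
\begin{enumerate}
\item If $\sep(y,y')=i\le L$, then $|k_i(y')-k_i(y)|\le3$ and $|y'-y|>2^{-i}$.
\item We have $|f^{ij}(y,y')|\le3\cdot2^{-j}\,\mathbf 1\{\sep(y,y')=i\}$. Both $f^{ij}$ and this indicator depend only on the $j$-cells of $y$ and $y'$.
\item We have $\bigl|\sum_{i\le j}f^{ij}(y,y')-(y'-y)\bigr|\le2\cdot2^{-L}$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\sep=i$, the indices $k_{i-1}$ differ by at most $1$ (also when $i=1$), so the indices $k_i$ differ by $2$ or $3$. This gives item~1. Item~2 follows because $k_{j-1}=\lfloor k_j/2\rfloor$, which implies $|g_j-g_{j-1}|\le2^{-j}$. If $\sep\le L$, the sum in item~3 is $g_L$, which is within $2^{-L}$ of $y'-y$. Otherwise the sum is $0$ and $|y'-y|<2\cdot2^{-L}$.
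\end{proof}

\section{The VDQ-learning Algorithm}\label{sec:algo}

The algorithm keeps an optimistic estimate $u_t(s)\in[0,1]$ of $J(s)$. A state whose estimate is $z$ is discounted at rate $\lambda/(1+z)$, where $\lambda\in[1/T,\frac12]$ is the tuning parameter. Accordingly, we define
\[
F(z,r)=\frac{r-z}{1+z},\qquad \Theta u(s)=\val_s\bigl[\Delta u+\lambda F(u(s),r)\bigr].
\]
On $[0,1]^2$ the function $F$ increases with $r$ and satisfies
\begin{equation}\label{eq:F}
|F|\le1,\qquad -2\le\partial_zF\le-\tfrac14 .
\end{equation}
We call $w:\cS\to[0,1]$ a \emph{subsolution} if $\Theta w\ge0$. For example, $w=0$ is one. The algorithm starts from $u_1=1$ and lowers $u_t(s)$ only when it is confident that $\Theta u_t(s)<0$.

For this it needs an upper estimate of the drift $\Delta u_t(s,a,b)$, which it builds digit by digit. For each $(s,a,b,i,j)$ it keeps a \emph{counter} $(n,m,\Sigma)$, which yields the estimate
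\begin{equation}\label{eq:fhat}
\hat f^{ij}(s,a,b)=\frac{\Sigma+2^{-j}\bigl(6\sqrt{m\iota}+12\iota\bigr)}{\max(n,1)}.
\end{equation}
A counter is erased when the digit that it measures may have changed.

\begin{algorithm}[ht]
\caption{VDQ-learning}\label{algo}
\begin{algorithmic}[1]
\State \textbf{Parameters:} $T\ge2$, $\delta\in(0,1)$, $\lambda\in[1/T,1/2]$.
\State \textbf{Initialization:} $u_1\equiv1$, $\bar r\equiv1$, and all counters equal $(0,0,0)$.
\For{$t=1,\dots,T$}
\State Set $z_t=u_t(s_t)$ and, for all $a,b$,
\[G_t(a,b)=\sum_{i\le j}\hat f^{ij}(s_t,a,b)+2\lambda^2+\lambda F\bigl(z_t,\bar r(s_t,a,b)\bigr).\]
\State Draw $a_t$ from a maximin strategy of $G_t$. Observe $b_t$, $r_t$ and $s_{t+1}$.
\State Set $\bar r(s_t,a_t,b_t)\gets r_t$.
\State For all $i\le j$, add to the counter $(s_t,a_t,b_t,i,j)$ the triple
\[\Bigl(1,\ \mathbf 1\{\sep(z_t,u_t(s_{t+1}))=i\},\ f^{ij}(z_t,u_t(s_{t+1}))\Bigr).\]
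\State Set $z_t'=\max\bigl(0,\ z_t+\frac12\min(0,\val G_t)\bigr)$.
\State Set $u_{t+1}(s_t)=z'_t$, and $u_{t+1}(s)=u_t(s)$ for $s\ne s_t$.
\For{all $i\le j$ such that $k_j(z'_t)\ne k_j(z_t)$}
\For{all $s$ such that $k_i(u_t(s))$ is within $3$ of $k_i(z_t)$ or of $k_i(z'_t)$}
\State Erase the counters $(s,a,b,i,j)$ for all $a,b$, that is, set them to $(0,0,0)$.
\EndFor
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

The erasures of a counter split the rounds into intervals, which we call its \emph{epochs}. A round with an erasure is the last round of its epoch. Let $c^i_t(s)\ge1$ be the number of states $s'$ such that $u_t(s')$ lies in the $i$-cell of $u_t(s)$.

\begin{lemma}\label{le:epoch}
During an epoch of the counter $(s,a,b,i,j)$, the numbers $k_i(u_t(s))$ and $c_t^i(s)$, the set $\{s':\sep(u_t(s),u_t(s'))=i\}$ and the function $f^{ij}(u_t(s),u_t(\cdot))$ do not depend on $t$.
\end{lemma}

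\begin{proof}
Consider a round in which this counter is not erased. If $k_j(z_t')=k_j(z_t)$, then no state changes its $j$-cell, and these cells determine all four objects. Otherwise $s\ne s_t$, and the $i$-cell index of $s_t$ differs from that of $s$ by more than $3$ both before and after the update. By Lemma~\ref{le:dyadic}, $s_t$ then contributes to none of the four objects, either before or after.
\end{proof}

\section{Theoretical guarantees}\label{sec:theory}

\subsection{Main results: Regret Guarantees}

All upper bounds below hold for every initial state and every opponent. A small $\lambda$ gives a good approximation of $J$ but slows down learning. The main theorem quantifies this trade-off.

\begin{theorem}\label{th:main}
There is an absolute constant $C$ such that the following holds. Run VDQ-learning with parameters $(T,\delta,\lambda)$ in a $(\lambda,\omega)$-regular game. With probability at least $1-\delta$, for all $\tau\le T$,
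\[
\Reg(\tau)\le100\,N\omega T+C\Bigl(\lambda T+\frac{NS^2AB\,\iota^6}{\lambda}\Bigr).
\]
\end{theorem}

The algorithm uses neither $N$ nor $\omega$. In our notation, the bound of \cite{cgg} contains terms of order $\sqrt{T/\lambda}$ and $\sqrt T/\lambda$, which cause the exponents $2/3$ and $3/4$. Here the cost of learning is of order $1/\lambda$, and it involves no span at all.

For $H\ge1$, let $\lambda(H,T)$ be the point of $[1/T,\frac12]$ closest to $S\sqrt{AB/(HT)}$.

\begin{corol}\label{co:tuned}
Each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item If the game has a bias of span at most $H$, with $H\ge1$, then $\lambda=\lambda(H,T)$ gives
\[\Reg(T)\le\tO\bigl(NS\sqrt{HABT}\bigr).\]
\item In any game, with $K$ and $\alpha$ as in Lemma~\ref{le:regular}, $\lambda=\min(\frac12,T^{-1/(1+\alpha)})$ gives
\[\Reg(T)\le\tO\bigl(N(K+S^2AB)\,T^{1/(1+\alpha)}\bigr).\]
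\end{enumerate}
\end{corol}

In the setting of \cite{cgg}, the span of $u_t$ tells the learner how to choose $\lambda$.

\begin{corol}\label{co:diam}
For $m=0,1,2,\dots$, start VDQ-learning afresh with parameters $(T,\delta/T,\lambda_m)$, where $\lambda_m=\lambda(2^m,T)$. Move to the next $m$ as soon as an update gives $\spn(u)>2^m\lambda_m$. Under Assumption~\ref{as:comm}, with probability at least $1-\delta$,
\[\Reg(T)\le\tO\bigl(S\sqrt{DABT}\bigr).\]
\end{corol}

Since $\Reg(T)\le T$, the choice $\delta=1/T$ gives the same bounds in expectation. By \cite{joa}, the dependence on $D$ and $T$ is optimal up to logarithms. Ignoring logarithms, Corollary~\ref{co:diam} is smaller than the expected bound of \cite{cgg} once $T\ge S^4AB/D^3$.

A single strategy, which knows neither the horizon nor anything about $r$ and $P$, works in all games.

\begin{corol}\label{co:free}
For $m=1,2,\dots$, run VDQ-learning afresh for $2^m$ rounds with parameters $(2^m,2^{-m}\delta,\lambda(1,2^m))$. With probability at least $1-\delta$ we have $\Reg(T)\le\tO(T^{1-\alpha/2})$ for all $T$, where $\alpha$ is as in Lemma~\ref{le:regular} and the hidden factor depends on the game. If the game has a bias of span at most $H$, with $H\ge1$, the bound is $\tO(NHS\sqrt{ABT})$. In every game, $\limsup_T\Reg(T)/T\le0$ almost surely.
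\end{corol}

The exponents larger than $1/2$ are unavoidable.

\begin{theorem}\label{th:lower}\leavevmode
\begin{enumerate}
\item For every $\alpha\in(0,1]$, every $T$ and every algorithm, there is a game with $S=A=2$ and $B=N=1$ that is $(\lambda,2\lambda^\alpha)$-regular for all $\lambda\in(0,\frac12]$ and in which $\E[\Reg(T)]\ge\frac1{60}T^{1/(1+\alpha)}$.
\item For every integer $q\ge1$ there is a game with $S=q+1$, $A=B=2$ and $N=1$ with the following property. For each $T$, some stationary opponent forces $\E[\Reg(T)]\ge\frac12T^{q/(q+1)}$, even if the learner knows the game.
\end{enumerate}
\end{theorem}

The corollaries are proved in Appendices~\ref{ap:tuned} and~\ref{ap:diam}, and Theorem~\ref{th:lower} in Appendix~\ref{ap:lower}.

\subsection{Computational complexity}

The algorithm stores $O(SAB\log^2T)$ numbers and has no table indexed by pairs of states. Erasures can be done lazily, with one time stamp for each $(s,i,j)$ and one for each counter. A round then costs $O((S+AB)\log^2T)$ operations, plus the solution of one $A\times B$ matrix game. Compared with DONQ-learning, the overhead consists of the factor $\log^2T$ and one pass over the states.

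\subsection{Proof of Theorem~\ref{th:main}}

Fix $\tau\le T$. All sums over $t$ run from $1$ to $\tau$, and none of the events below depends on $\tau$. We decompose the regret as
\[
\Reg(\tau)=\underbrace{\sum_t\bigl(J(s_t)-z_t\bigr)}_{\textbf{(s1)}}
+\underbrace{\sum_t\bigl(z_t-\E_tr_t\bigr)}_{\textbf{(s2)}}
+\underbrace{\sum_t\bigl(\E_tr_t-r_t\bigr)}_{\textbf{(s3)}}.
\]
The jump, the decrement and the estimation error of round $t$ are
\begin{gather*}
\xi_t=u_t(s_{t+1})-z_t,\qquad d_t=z_t-z'_t,\\
\epsilon_t(a,b)=G_t(a,b)-\Delta u_t(s_t,a,b)-\lambda F\bigl(z_t,r(s_t,a,b)\bigr).
\end{gather*}
Since each $u_t(s)$ is non-increasing and stays in $[0,1]$, we have $d_t\ge0$ and $\sum_td_t\le S$. We also define
\[
\eta_t=\E_t[\epsilon_t(a_t,b_t)]+2d_t,\qquad R(y)=\lambda+\min_{\ell\in J(\cS)}|y-\ell|\quad(y\in\R).
\]
The function $R$ is $1$-Lipschitz, and $\lambda\le R\le2$ on $[0,1]$. The proof relates the three totals
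\[
\sV=\sum_t\E_t\xi_t^2,\qquad \sR=\sum_tR(z_t),\qquad \sE=\sum_t\eta_t .
\]
The term \textbf{(s1)} will contribute $-\sR$, and the variable discount rate will contribute $-\sV/(4\lambda)$ to \textbf{(s2)}. Together, these two negative terms pay for the estimation error $\sE$.

We use two events. Let $n_t^{ij}(a,b)$ be the first entry of the counter $(s_t,a,b,i,j)$ at the start of round $t$. Let $p_t^i(a,b)$ be the probability that $\sep(z_t,u_t(s'))=i$ when $s'\sim P(\cdot\mid s_t,a,b)$. The next lemma is proved in Appendix~\ref{ap:conf}.

\begin{lemma}\label{le:conf}
There is an event $\cE$ of probability at least $1-\delta/2$ on which, for all $t\le T$ and all $a,b$,
\begin{equation}\label{eq:conf}
0\le\epsilon_t(a,b)\le4\lambda^2+C\sum_{i\le j}2^{-j}\Biggl(\sqrt{\frac{p^i_t(a,b)\,\iota}{n^{ij}_t(a,b)+1}}+\frac{\iota}{n_t^{ij}(a,b)+1}\Biggr).
\end{equation}
\end{lemma}

The second event comes from a standard martingale bound. If $Y_t$ is $\mathcal F_{t+1}$-measurable and $|Y_t|\le1$, then with probability at least $1-e^{-\iota}$, for all $\tau\le T$,
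\begin{equation}\label{eq:mart}
\sum_t(\E_tY_t-Y_t)\le\sum_t\E_tY_t^2+\iota .
\end{equation}
Indeed, $e^{-y}\le1-y+y^2$ on $[-1,1]$, so $\exp\sum_t(\E_tY_t-Y_t-\E_tY_t^2)$ is a supermartingale and Ville's inequality applies. We apply \eqref{eq:mart} to four sequences: two through Lemma~\ref{le:pot}, one in Step~2 of Section~\ref{sec:prooferr}, and one for \textbf{(s3)}. Let $\cE'$ be the event that all four inequalities hold. Its probability is at least $1-\delta/2$.

\subsubsection{Analysis of the term (s1)}

The estimates dominate every subsolution (Appendix~\ref{ap:opt}), and some subsolution is close to $J$ (Section~\ref{sec:proofsub}).

\begin{lemma}\label{le:opt}
On $\cE$, for all $t\le T$, we have $u_t\ge w$ for every subsolution $w$, and
\begin{equation}\label{eq:drift}
\E_t\xi_t+\lambda\,\E_tF(z_t,r_t)\ge-\eta_t .
\end{equation}
\end{lemma}

\begin{lemma}\label{le:sub}
A $(\lambda,\omega)$-regular game has a subsolution $w\ge J-50N\omega$.
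\end{lemma}

We write $x=2x^+-|x|$ for $x=J(s_t)-z_t$ and use $|x|\ge R(z_t)-\lambda$. This gives
\begin{equation}\label{eq:s1}
\textbf{(s1)}\le2\sum_t\bigl(J(s_t)-z_t\bigr)^++\lambda T-\sR .
\end{equation}
On $\cE$, the two lemmas bound each positive part by $50N\omega$.

\subsubsection{Analysis of the term (s2)}

The next two lemmas are proved in Sections~\ref{sec:proofvar} and~\ref{sec:prooferr}.

\begin{lemma}\label{le:var}
On $\cE\cap\cE'$, we have $\lambda\sum_t(z_t-\E_tr_t)\le2\sE-\frac14\sV+2S+2+16\iota$.
\end{lemma}

\begin{lemma}\label{le:err}
On $\cE\cap\cE'$, we have $\sE\le\frac18(\sV+\lambda\sR)+C(\lambda^2T+NS^2AB\,\iota^6)$.
\end{lemma}

When we combine them, $\sV$ cancels and we obtain
\begin{equation}\label{eq:s2}
\textbf{(s2)}\le\tfrac14\sR+C\bigl(\lambda T+NS^2AB\,\iota^6/\lambda\bigr).
\end{equation}

\subsubsection{Analysis of the term (s3) and conclusion}

Inequality \eqref{eq:mart} with $Y_t=\lambda r_t$ gives $\textbf{(s3)}\le\lambda T+\iota/\lambda$. We add \eqref{eq:s1} and \eqref{eq:s2} and drop $-\frac34\sR\le0$. On $\cE\cap\cE'$ this yields
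\begin{equation}\label{eq:master}
\Reg(\tau)\le2\sum_t\bigl(J(s_t)-z_t\bigr)^++C\Bigl(\lambda T+\frac{NS^2AB\,\iota^6}{\lambda}\Bigr).
\end{equation}
The first term is at most $100N\omega T$, which proves Theorem~\ref{th:main}.\qed

\section{Proofs of main Lemmas}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{le:sub}}\label{sec:proofsub}

States with different values are discounted at different rates. We therefore take one discounted subsolution for each value, and tilt them so that at each state the largest one has nearly the right rate.

If $50N\omega\ge1$, take $w=0$. Assume now that $50N\omega<1$. For $\ell\in J(\cS)$ let $\beta_\ell=\lambda/(1+\ell)\in[\lambda/2,\lambda]$ and $v^\ell=v_{\beta_\ell}$. Since $|\beta_\ell-\beta_{\ell'}|\le\lambda|\ell-\ell'|$, Definition~\ref{def:reg} gives
\[
\|v^\ell-J\|\le\omega,\qquad\|v^\ell-v^{\ell'}\|\le\omega|\ell-\ell'|.
\]
With $\sgn0=0$, define the affine functions
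\[
\Gamma_\ell(y)=\sum_{\ell'\in J(\cS)}\sgn(\ell-\ell')\,(y-\ell'),\qquad
\psi_\ell(y)=y+4\omega\,\Gamma_\ell(y)-45N\omega .
\]
Put $w_\ell=\psi_\ell\circ v^\ell$ and $w=\max(0,\max_\ell w_\ell)$.

The sum $\Gamma_\ell$ has $N-1$ nonzero coefficients. Hence the slope $\sigma_\ell$ of $\psi_\ell$ satisfies $|\sigma_\ell-1|\le4(N-1)\omega$, so $0<\sigma_\ell<2$. Also $|\Gamma_\ell(v^\ell(s))|\le(N-1)(1+\omega)\le N$. It follows that
\begin{equation}\label{eq:wl}
J-50N\omega\le w_\ell\le J-40N\omega .
\end{equation}
So $w$ takes values in $[0,1]$ and $w\ge J-50N\omega$.

Fix a state $s$. We show that $\Theta w(s)\ge0$. If $w(s)=0$, every entry of the matrix that defines $\Theta w(s)$ is nonnegative. Otherwise $z:=w(s)$ equals $w_\ell(s)$ for some $\ell$. Let $\ell_0=J(s)$. We claim that $\ell$ can be chosen with
\begin{equation}\label{eq:close}
|\ell-\ell_0|\le4N\omega .
\end{equation}
If $\omega=0$, all the $w_\ell$ coincide and we take $\ell=\ell_0$. Let $\omega>0$ and $y=v^{\ell_0}(s)$. We have $\Gamma_{\ell_0}(\ell_0)=\sum_{\ell'}|\ell_0-\ell'|$. The sum $\Gamma_\ell(\ell_0)$ has the same terms up to sign, except that the term $\ell'=\ell$ is absent. Hence $\Gamma_\ell(\ell_0)-\Gamma_{\ell_0}(\ell_0)\le-|\ell-\ell_0|$. The function $\Gamma_\ell-\Gamma_{\ell_0}$ is $2N$-Lipschitz and $|y-\ell_0|\le\omega$, so
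\begin{align*}
0\le w_\ell(s)-w_{\ell_0}(s)
&=\bigl[\psi_\ell(v^\ell(s))-\psi_\ell(y)\bigr]+4\omega\bigl[\Gamma_\ell(y)-\Gamma_{\ell_0}(y)\bigr]\\
&\le2\omega|\ell-\ell_0|+4\omega\bigl(-|\ell-\ell_0|+2N\omega\bigr).
\end{align*}
This proves \eqref{eq:close}.

Since $w\ge w_\ell$ with equality at $s$, we have $\Delta w\ge\sigma_\ell\Delta v^\ell$ at $s$. Thus, for every pair of actions at $s$,
\[
\Delta w+\lambda F(z,r)\ge\sigma_\ell\bigl[\Delta v^\ell+\beta_\ell(r-v^\ell(s))\bigr]
+\lambda\Bigl[F(z,r)-\frac{\sigma_\ell\,(r-v^\ell(s))}{1+\ell}\Bigr].
\]
The first bracket is a matrix with nonnegative value, so it suffices to show that the second bracket is nonnegative. By \eqref{eq:wl} and \eqref{eq:close}, $\ell-z\ge36N\omega$. Hence \eqref{eq:F} gives $F(z,r)\ge F(\ell,r)+9N\omega$. On the other hand,
\[
\Bigl|\frac{\sigma_\ell\,(r-v^\ell(s))}{1+\ell}-F(\ell,r)\Bigr|
\le|\sigma_\ell-1|(1+\omega)+|v^\ell(s)-\ell|\le4N\omega+5N\omega .
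\]
This completes the proof.\qed

\subsection{Proof of Lemma~\ref{le:var}}\label{sec:proofvar}

We start with a telescoping bound, which will be used twice.

\begin{lemma}\label{le:pot}
Let $\phi_t:[0,1]\to[0,2]$, for $t\le T+1$, be $\mathcal F_t$-measurable $2$-Lipschitz functions with $\phi_t\le\phi_{t+1}$. Let $X_t=\phi_t(z_t+\xi_t)-\phi_t(z_t)$. If \eqref{eq:mart} holds for $Y_t=X_t/16$, then
\[\sum_t\E_tX_t\le\tfrac14\sV+2S+2+16\iota.\]
\end{lemma}

\begin{proof}
Since $X_t^2\le4\xi_t^2$, inequality \eqref{eq:mart} gives $\sum_t(\E_tX_t-X_t)\le\frac14\sV+16\iota$. Next, $|u_t(s_{t+1})-z_{t+1}|\le d_t$, so $X_t\le\phi_{t+1}(z_{t+1})-\phi_t(z_t)+2d_t$. Summing gives $\sum_tX_t\le2+2S$.
\end{proof}

Take $\phi_t(z)=z+z^2/2$, so that $X_t=(1+z_t)\xi_t+\xi_t^2/2$. On $\cE$ we have $\eta_t\ge0$. Multiplying \eqref{eq:drift} by $1+z_t\le2$ gives
\[
\lambda(z_t-\E_tr_t)\le(1+z_t)\E_t\xi_t+2\eta_t=\E_tX_t-\tfrac12\E_t\xi_t^2+2\eta_t .
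\]
Summing over $t$ and applying Lemma~\ref{le:pot} proves Lemma~\ref{le:var}.\qed

With a constant discount rate, the factor $1+z_t$ would be absent, and so would the negative term $-\frac12\E_t\xi_t^2$.

\subsection{Proof of Lemma~\ref{le:err}}\label{sec:prooferr}

For a state $s$ and a level $i$, define
\[
R^i_t(s)=R\bigl(2^{-i}k_i(u_t(s))\bigr),\qquad
\kappa_t^i(s)=2^{-i}\bigl(2^{-i}+R^i_t(s)\bigr)\frac{c_t^i(s)}S .
\]
By Lemma~\ref{le:epoch}, the weight $\kappa_t^i(s)$ is constant during each epoch of a counter $(s,a,b,i,j)$. Note that $4^{-j}/\kappa^i_t(s)\le S$ for $j\ge i$. Let $W_t=\kappa_t^i(s_t)$ if $\sep(z_t,z_t+\xi_t)=i\le L$, and let $W_t=0$ if this separation is infinite. Finally, put
\[
\sW=\sum_t\E_tW_t,\qquad
Z_t=\sum_{i\le j}\frac1{n_t^{ij}(a_t,b_t)+1}\Bigl(\frac{4^{-j}}{\kappa_t^i(s_t)}+2^{-j}\Bigr)\in[0,2SL^2].
\]

\paragraph{Step 1: splitting the error.} Let $\theta\in(0,1]$. The inequality of arithmetic and geometric means gives
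\[
C\,2^{-j}\sqrt{\frac{p\,\iota}{n+1}}\le\frac\theta L\,p\,\kappa+\frac{C^2L\iota}{4\theta}\cdot\frac{4^{-j}}{\kappa\,(n+1)} .
\]
Apply it to each square root in \eqref{eq:conf} with $\kappa=\kappa_t^i(s_t)$, and average over $(a_t,b_t)$. Each $i$ occurs in at most $L$ pairs $(i,j)$, and $\E_t\sum_ip_t^i(a_t,b_t)\kappa_t^i(s_t)=\E_tW_t$. Therefore
\begin{equation}\label{eq:step1}
\sE\le2S+4\lambda^2T+\theta\,\sW+\frac{C\iota^2}\theta\sum_t\E_tZ_t .
\end{equation}

\paragraph{Step 2: the cost of the erasures.} We show that
\begin{equation}\label{eq:step2}
\sum_t\E_tZ_t\le CNS^2AB\,\iota^3 .
\end{equation}
Inequality \eqref{eq:mart} with $Y_t=Z_t/(4SL^2)\in[0,\frac12]$ gives $\sum_t\E_tZ_t\le2\sum_tZ_t+8SL^2\iota$. Within one epoch of one counter, the factors $1/(n+1)$ add up to at most $1+\ln T\le\iota$. Hence
\begin{equation}\label{eq:epochs}
\sum_tZ_t\le\iota\sum_{i\le j}\ \sum_{s,a,b}\ \sum_{\text{epochs}}\Bigl(\frac{4^{-j}}\kappa+2^{-j}\Bigr),
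\end{equation}
where $\kappa$ is the weight of the epoch.

Fix $(i,j)$. Call round $t$ a \emph{crossing} if $k_j(z_t')\ne k_j(z_t)$. Each state produces at most $2^j$ crossings, so each counter has at most $S2^j+1$ epochs. The terms $2^{-j}$ therefore add up to at most $2S^2AB$. The terms $4^{-j}/\kappa$ of the last epochs of all counters add up to at most $S^2AB$.

Every other epoch ends with an erasure at a crossing $t$. Its state $s$ satisfies $|k_i(u_t(s))-k_i(y)|\le3$ for $y=z_t$ or for $y=z_t'$. Fix $t$ and $y$, and let $I$ be the $j$-cell of $y$. Every $y'\in I$ is within $4\cdot2^{-i}$ of $2^{-i}k_i(u_t(s))$, so $R(y')\le4(2^{-i}+R_t^i(s))$. Thus
\[
\frac{4^{-j}}{\kappa^i_t(s)}=\frac{S\,2^{i-j}}{c_t^i(s)}\cdot\frac{2^{-j}}{2^{-i}+R_t^i(s)}
\le\frac{4S\,2^{i-j}}{c_t^i(s)}\int_I\frac{dy'}{R(y')} .
\]
The states $s$ in question lie in at most seven $i$-cells, and the numbers $1/c_t^i(s)$ add up to $1$ in each nonempty cell. The total over $s,a,b$ is therefore at most $28SAB\,2^{i-j}\int_I1/R$.

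The estimates only decrease. So along the crossings produced by one state, the $j$-cells of the points $z_t$ are pairwise distinct, and so are those of the points $z'_t$. All these cells lie in $[0,2]$, and
\[
\int_0^2\frac{dy}{R(y)}\le\sum_{\ell\in J(\cS)}\int_0^2\frac{dy}{\lambda+|y-\ell|}\le2N\ln(1+2/\lambda)\le2N\iota .
\]
Summing over the $S$ states that produce crossings and the two choices of $y$, the erased epochs contribute at most $112\cdot2^{i-j}NS^2AB\,\iota$. Since $\sum_{i\le j}2^{i-j}\le2L$, the right side of \eqref{eq:epochs} is at most $\iota\,(3L^2+224LN\iota)S^2AB$. This proves \eqref{eq:step2}.

\paragraph{Step 3: the total weight of the jumps.} We show that, for an absolute constant $C_1\ge1$,
\begin{equation}\label{eq:step3}
\sW\le C_1L\,(\sV+\lambda\sR+\sE+S+\iota).
\end{equation}
We use a potential that is strongly curved near the current estimates. Let $\chi$ be $0$ on $(-\infty,-2]$, $1$ on $[2,\infty)$, and affine in between. Define
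\[
M_t(y)=\frac1{SL}\sum_{s\in\cS}\sum_{i=1}^L\chi\bigl(2^i(y-u_t(s))\bigr),\qquad
\phi_t(z)=\int_0^zR(y)M_t(y)\,dy .
\]
The function $M_t$ has values in $[0,1]$, and it is non-decreasing both in $y$ and in $t$. So Lemma~\ref{le:pot} applies to $\phi_t$. Moreover $\phi_t'=RM_t$ is Lipschitz, and $\phi_t''+1\ge RM_t'\ge0$ almost everywhere. With $X_t$ as in Lemma~\ref{le:pot}, Taylor's formula gives
\[
Q_t:=X_t-\phi_t'(z_t)\xi_t+\tfrac12\xi_t^2
\ \ge\ \int_0^{|\xi_t|}(|\xi_t|-x)\,(RM_t')(z_t+x\sgn\xi_t)\,dx\ \ge\ 0 .
\]

Suppose that $\sep(z_t,z_t+\xi_t)=i\le L$, so that $|\xi_t|>2^{-i}$. Write $c=c_t^i(s_t)$ and $\rho=R_t^i(s_t)$. Let $y$ be within $2^{-i}$ of $z_t$. Then $y$ is at distance less than $2^{1-i}$ from every point of the $i$-cell of $z_t$, and this cell contains $c$ estimates. Hence $R(y)\ge(\rho-2^{1-i})^+$ and, for almost every such $y$, $M_t'(y)\ge c\,2^i/(4SL)$. Restricting the integral to $x\le2^{-i}$ gives
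\[
Q_t\ge\frac{4^{-i}}2\cdot\frac{c\,2^i}{4SL}\,(\rho-2^{1-i})^+=\frac{2^{-i}c\,(\rho-2^{1-i})^+}{8SL}.
\]
Since $W_t=2^{-i}(\rho-2^{1-i})\,c/S+3\cdot4^{-i}c/S$, we conclude that
\[W_t\le8LQ_t+3\xi_t^2.\]
This also holds when the separation is infinite, because then $W_t=0$.

By \eqref{eq:drift} and \eqref{eq:F}, $-\E_t\xi_t\le\lambda+\eta_t$. Also $0\le\phi_t'(z_t)\le R(z_t)\le2$. With Lemma~\ref{le:pot}, this gives
\[
\sum_t\E_tQ_t\le\bigl(\tfrac14\sV+2S+2+16\iota\bigr)+(\lambda\sR+2\sE)+\tfrac12\sV ,
\]
and \eqref{eq:step3} follows.

\paragraph{Conclusion.} Insert \eqref{eq:step2} and \eqref{eq:step3} into \eqref{eq:step1} with $\theta=1/(9C_1L)$. We obtain
\[
\sE\le\tfrac19(\sV+\lambda\sR+\sE)+C(\lambda^2T+NS^2AB\,\iota^6),
\]
which rearranges to Lemma~\ref{le:err}.\qed

\section{Conclusion}\label{sec:concl}

Decentralized model-free learning with the average-reward objective needs no connectivity assumption, once each reward is compared with the value of the current state. VDQ-learning has regret of order $\sqrt T$ in every game with a bias, and attains the minimax exponent $1/(1+\alpha)$ on the other regularity classes. In communicating games it reaches the optimal order $\sqrt{DT}$ without knowing the diameter.

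Several questions remain. A factor $N\sqrt{SB}$ separates Corollary~\ref{co:tuned} from the lower bound for MDPs, and we do not know whether any dependence on $N$ is needed. The exponent $1/(1+\alpha)$ is optimal over a class of games, and a given game may allow a better one. Finally, like \cite{cgg}, we observe the actions of the opponent, and our analysis does not cover multichain games in which they are hidden.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{le:regular}}\label{ap:regular}

Shift the bias so that $-H\le h\le0$, and take $v_\beta=J+\beta h$. The definition of a bias with $n=1/\beta$ gives
\[
\val_s[\Delta v_\beta+\beta(r-v_\beta(s))]
=\beta\bigl(\val_s[r+\Delta h+\beta^{-1}\Delta J]-J(s)-\beta h(s)\bigr)=-\beta^2h(s)\ge0 .
\]
The other two conditions of Definition~\ref{def:reg} hold with $\omega=H\lambda$.

In a general game, the expansion of \cite{bk} provides $\alpha=1/m$, $\beta_0>0$ and $K_0$ such that $\|v_\beta^*-J\|\le K_0\beta^\alpha$ and $\|\partial_\beta v^*_\beta\|\le K_0\beta^{\alpha-1}$ for $\beta\le\beta_0$. For $\lambda\le\beta_0$, the choice $v_\beta=v_\beta^*$ shows that the game is $(\lambda,2K_0\lambda^\alpha)$-regular. For $\lambda>\beta_0$, the choice $v_\beta=0$ shows that it is $(\lambda,1)$-regular. Take $K=\max(2K_0,\beta_0^{-\alpha})$.\qed

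\subsection{Proof of Lemma~\ref{le:conf}}\label{ap:conf}

Fix a counter $(s,a,b,i,j)$, a round $t_0\le T$ and an integer $1\le n\le T$. Given $\mathcal F_{t_0}$, the function $f=f^{ij}(u_{t_0}(s),u_{t_0}(\cdot))$ and the set $U=\{s':\sep(u_{t_0}(s),u_{t_0}(s'))=i\}$ are fixed, and $|f|\le3\cdot2^{-j}\mathbf 1_U$. Let $\bar f$ and $p$ be the means of $f$ and $\mathbf 1_U$ under $P(\cdot\mid s,a,b)$.

Consider the next states at the first $n$ visits to $(s,a,b)$ from round $t_0$ on, completed by independent draws if there are fewer visits. Given $\mathcal F_{t_0}$, they are i.i.d.\ with law $P(\cdot\mid s,a,b)$. Let $\Sigma$ and $m$ be the sums of $f$ and of $\mathbf 1_U$ over these states. By Bernstein's inequality, with probability at least $1-4e^{-\iota}$,
\[
|\Sigma-n\bar f|\le3\cdot2^{-j}\bigl(\sqrt{2np\iota}+\tfrac43\iota\bigr),\qquad
|m-np|\le\sqrt{2np\iota}+\tfrac23\iota .
\]
Let $\cE$ be the event that this holds for all counters, all $t_0$ and all $n$. It fails with probability at most $4SABL^2T^2e^{-\iota}=\delta/2$.

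Since $\sqrt{2np\iota}\le np/2+\iota$, the second inequality gives $np\le2m+\frac{10}3\iota$ and $m\le\frac32np+\frac53\iota$. The first inequality then gives $|\Sigma-n\bar f|\le2^{-j}(6\sqrt{m\iota}+12\iota)$.

Now consider a round $t$ with $s_t=s$, and let $t_0$ be the first round of the current epoch of the counter. By Lemma~\ref{le:epoch}, the counter holds such a triple $(n,m,\Sigma)$, and $f$ and $U$ are the same in round $t$ as in round $t_0$. In particular $p=p_t^i(a,b)$. If $n\ge1$, definition \eqref{eq:fhat} yields
\[
0\le\hat f^{ij}(s,a,b)-\bar f\le C\,2^{-j}\Bigl(\sqrt{\frac{p\,\iota}{n+1}}+\frac\iota{n+1}\Bigr).
\]
This also holds if $n=0$, because then $\hat f^{ij}=12\iota\,2^{-j}$ and $|\bar f|\le3\cdot2^{-j}$.

By Lemma~\ref{le:dyadic} and $2^{-L}\le T^{-2}\le\lambda^2$, the sum of the means $\bar f$ over all $(i,j)$ is within $2\lambda^2$ of $\Delta u_t(s,a,b)$. Finally, $\lambda F(z_t,\bar r)-\lambda F(z_t,r)$ lies in $[0,\lambda]$, and it vanishes once $(s,a,b)$ has been visited. Before that visit we have $n_t^{11}(a,b)=0$, so this difference is absorbed by the term $i=j=1$ of \eqref{eq:conf}.\qed

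\subsection{Proof of Lemma~\ref{le:opt}}\label{ap:opt}

Let $w$ be a subsolution. Then $u_1=1\ge w$. Suppose that $u_t\ge w$, and let $e=z_t-w(s_t)\ge0$. At the state $s_t$ we have $\Delta u_t\ge\Delta w-e$. By \eqref{eq:F} and $\lambda\le\frac12$, we also have $\lambda F(z_t,r)\ge\lambda F(w(s_t),r)-e$. Since $\epsilon_t\ge0$ on $\cE$,
\[
\val G_t\ge\Theta u_t(s_t)\ge\Theta w(s_t)-2e\ge-2e .
\]
Therefore $z_t+\frac12\min(0,\val G_t)\ge w(s_t)$, and so $u_{t+1}\ge w$.

Taking $w=0$ shows that the truncation at $0$ in the definition of $z'_t$ is inactive. Hence $\val G_t\ge-2d_t$. The action $a_t$ is drawn from a maximin strategy, independently of $b_t$ given $\mathcal F_t$, so $\E_tG_t(a_t,b_t)\ge-2d_t$. By the definitions of $\epsilon_t$ and $\eta_t$, this is \eqref{eq:drift}.\qed

\subsection{Proofs of Corollaries~\ref{co:tuned} and~\ref{co:free}}\label{ap:tuned}

Suppose that $\lambda(H,T)\ne S\sqrt{AB/(HT)}$. Then either $T<4S^2AB$ or $H>T$. In both cases the trivial bound gives, for all $\tau\le T$,
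\begin{equation}\label{eq:trivial}
\Reg(\tau)\le T\le2S\sqrt{HABT}.
\end{equation}
Otherwise, Theorem~\ref{th:main} with $\omega=H\lambda$ gives $\Reg(\tau)\le CNS\iota^6\sqrt{HABT}$. This proves item~1 of Corollary~\ref{co:tuned}. For item~2, take $\omega=K\lambda^\alpha$ and note that $\lambda^\alpha T$, $\lambda T$ and $1/\lambda$ are all at most $2T^{1/(1+\alpha)}$.

For Corollary~\ref{co:free}, apply Theorem~\ref{th:main} to run $m$, conditionally on the past. Write $T_m=2^m$ and $\lambda_m=\lambda(1,T_m)\le S\sqrt{AB/T_m}$. Using \eqref{eq:trivial} when $\lambda_m$ is truncated, we find that with probability at least $1-2^{-m}\delta$, every prefix of the run has regret at most
\[
\tO\bigl(NK\lambda_m^\alpha T_m+NS\sqrt{ABT_m}\bigr).
\]
The runs that start by round $T$ have $T_m\le2T$, and the bounds add up geometrically. A bias corresponds to $K=H$ and $\alpha=1$. By the Borel--Cantelli lemma, almost surely only finitely many runs violate their bound, which gives the last claim.\qed

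\subsection{Proof of Corollary~\ref{co:diam}}\label{ap:diam}

Consider one run with parameter $\lambda$, on its event $\cE$. We prove three facts about every estimate $u$ computed in this run.

\emph{(a) $\Theta u\le0$.} This holds for $u_1=1$. Lowering $u(s_t)$ by $d_t$ cannot increase $\Theta u$ at the other states. At $s_t$ it increases $\Theta u$ by at most $(1+2\lambda)d_t\le2d_t$. If $d_t>0$, then $\Theta u_t(s_t)\le\val G_t\le-2d_t$, so the property is preserved.

\emph{(b) $\spn(u)\le\lambda D$.} This is the usual diameter argument \cite{joa,whl}. By (a) and $F\ge-1$, we have $\val_s[\Delta u]\le\lambda$ for all $s$. So the opponent has a stationary policy under which the fixed function $u$ increases by at most $\lambda$ per round in expectation, whatever the learner does. Against this policy the learner can go from $s$ to $s'$ in expected time at most $D$. Optional stopping gives $u(s')-u(s)\le\lambda D$.

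\emph{(c) $J^*\le\min u+4\spn(u)$.} Let $y=\min u$ and $h=(1+y)u/\lambda$. By \eqref{eq:F}, $F(u(s),r)\ge F(y,r)-2\spn(u)$. Multiplying (a) by $(1+y)/\lambda$ therefore gives $\val_s[r+\Delta h]\le y+4\spn(u)$ for all $s$. At a state $s$ that maximizes $h^*-h$ we have $\Delta h^*\le\Delta h$. Hence $J^*=\val_s[r+\Delta h^*]\le y+4\spn(u)$.

Each run lasts at least one round, so at most $T$ runs are played. With probability at least $1-\delta$, the events $\cE\cap\cE'$ of all of them hold. In every round played by run $m$ we have $\spn(u_t)\le2^m\lambda_m$, so (c) gives $J^*-z_t\le4\cdot2^m\lambda_m$. By \eqref{eq:master} with $N=1$, or by \eqref{eq:trivial} with $H=2^m$, the regret of this run is at most $\tO(S\sqrt{2^mABT})$. By (b), a run with $2^m\ge D$ is never interrupted. All runs thus have $2^m<2D$, and summing over $m$ proves the corollary.\qed

\subsection{Proof of Theorem~\ref{th:lower}}\label{ap:lower}

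\paragraph{Item 1.} We add a safe action to a two-state chain of the kind used in \cite{joa}. Let
\[
\varepsilon=\tfrac14T^{-\alpha/(1+\alpha)},\qquad p=\tfrac14T^{-(1-\alpha)/(1+\alpha)} .
\]
The games $\mathcal G_+$ and $\mathcal G_-$ have states $0$ and $1$, and start in state $0$. There, the safe action pays $\frac12$ and stays. The risky action pays $0$ and moves to state $1$ with probability $p(1\pm\varepsilon)$. In state $1$, both actions pay $1$ and move to state $0$ with probability $p$. The values are $J_-=\frac12$ and $J_+=\frac{1+\varepsilon}{2+\varepsilon}=\frac12+\frac\varepsilon{2(2+\varepsilon)}$.

The choice $v_\beta\equiv\frac12$ shows that $\mathcal G_-$ is $(\lambda,0)$-regular and that $\mathcal G_+$ is $(\lambda,\varepsilon/4)$-regular. The game $\mathcal G_+$ also has a bias, with $h(1)-h(0)=\frac1{(2+\varepsilon)p}$. By Lemma~\ref{le:regular}, it is therefore regular with
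\[
\omega=\min\Bigl(\frac\varepsilon4,\frac\lambda{2p}\Bigr)\le\Bigl(\frac\varepsilon4\Bigr)^{1-\alpha}\Bigl(\frac\lambda{2p}\Bigr)^\alpha\le2\lambda^\alpha .
\]

Let $n_0$ be the number of risky plays in state $0$, let $n_1$ be the number of rounds in state $1$, and let $n=n_0+n_1\le T$. The total reward is $\frac12(T+n_1-n_0)$. State $1$ is left no more often than it is entered, so $\E_\pm n_1\le(1\pm\varepsilon)\E_\pm n_0$. Equivalently, $\E_\pm[n_1-n_0]\le\frac{\pm\varepsilon}{2\pm\varepsilon}\E_\pm n$. It follows that
\[
\E_-[\Reg(T)]\ge\frac\varepsilon5\,\E_-n,\qquad \E_+[\Reg(T)]\ge\frac\varepsilon5\,(T-\E_+n).
\]
The Kullback--Leibler divergence between Bernoulli laws with means $x$ and $y$ is at most $(x-y)^2/(y(1-y))$. By the chain rule, the divergence between the laws of the play in $\mathcal G_-$ and in $\mathcal G_+$ is at most $8p\varepsilon^2T=\frac18$. Pinsker's inequality gives $\E_+n-\E_-n\le T/4$. The two expected regrets thus add up to at least $3\varepsilon T/20$, and one of them is at least $\frac3{160}T^{1/(1+\alpha)}\ge\frac1{60}T^{1/(1+\alpha)}$.

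\paragraph{Item 2.} Slow convergence of finite-horizon values is a classical phenomenon (see \cite{bk}). We give an explicit example with constant value. The states are $1,\dots,q+1$, and play starts in state $1$. State $q+1$ is absorbing with reward $1$. In a state $i\le q$, the learner chooses \emph{jump} or \emph{wait}, and the opponent chooses \emph{left} or \emph{right}. Waiting keeps the state, and pays $1$ against right and $0$ against left. Jumping pays $0$, and leads to $i+1$ against left and to $\max(i-1,1)$ against right.

For $\rho\in(0,1]$ let $h(i)=\sum_{m=1}^{i-1}\rho^{-m}$. Suppose that the learner jumps with probability $\rho^i$ in state $i$. Then the mean of $r+\Delta h$ is $1$ against left, and at least $1-\rho^i-\rho\ge1-2\rho$ against right. In state $q+1$ it is $1$. So $J\ge1-2\rho$ for every $\rho$, which means that $J\equiv1$.

Now let the opponent play left with probability $\rho/2$. In a state $i\le q$, the mean of $r+\Delta h$ is $1-\rho/2$ if the learner waits. If the learner jumps, it is $\frac12$ for $i=1$, and $\rho^{1-i}(\rho-1)/2\le0$ for $i\ge2$. In all cases it is at most $1-\rho/2$. Let $\tau\le T$ be the number of rounds played before absorption. By optional stopping,
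\[
\E[\Reg(T)]\ge\E\Bigl[\frac\rho2\,\tau+h(s_{\tau+1})\Bigr]\ge\min\Bigl(\frac{\rho T}2,\ \rho^{-q}\Bigr),
\]
because either $\tau=T$ or $s_{\tau+1}=q+1$. The choice $\rho=T^{-1/(q+1)}$ completes the proof.\qed

\end{document}
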